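# Tightness of Information-Based Uncertainty Bounds and Replica Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the information-based uncertainty quantification bounds of Birmpa and Katsoulakis for Markov Random Fields can be improved. If the weights of a model are known up to $\epsilon$ per node, these bounds give an uncertainty of order $\sqrt\epsilon$ for a magnetization, whereas linear response suggests order $\epsilon$. We show that the square root cannot be removed. For the Sherrington–Kirkpatrick model we find the true exponent on both sides of the de Almeida–Thouless line: the uncertainty of the staggered magnetization has order $\sqrt\epsilon$ where replica symmetry is broken, and order $\epsilon$, up to a logarithm, inside the replica symmetric region. The square root is also attained for phase diagrams. At every temperature in the spin glass phase, a rank-two change of the couplings with entries at most $\epsilon/N$ opens a jump of order $\sqrt\epsilon$ in the magnetization. The proofs rest on general criteria valid for every positive binary Markov Random Field.

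**Key words.** Markov Random Fields, Uncertainty Quantification, Information Inequalities, Spin Glasses, Replica Symmetry Breaking

**AMS subject classifications.** 62H22, 82B44, 94A17

## 1. Introduction

Markov Random Fields (MRFs) describe many interacting variables through weights attached to a graph. Ising models and Boltzmann machines are standard examples. Their weights come from data or from physical approximations, so each carries an error. Uncertainty quantification (UQ) asks how much these errors can change the prediction for a quantity of interest (QoI), uniformly in the number $N$ of nodes.

**Model uncertainty in the weights:** Birmpa and Katsoulakis [5] answer this question in two steps. First, a change of the weights of size $\epsilon$ per node costs $O(\epsilon N)$ in Kullback–Leibler (KL) divergence. Second, the Donsker–Varadhan inequality turns this cost into a bound on the QoI. For a magnetization with finite susceptibility, the result is an uncertainty interval of width $O(\sqrt\epsilon)$.

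The second step is tight over the whole KL ball [5, 13]. Its extremizer, however, adds a field of size $\sqrt\epsilon$, far more than the assumed error. The combined bound can therefore be wasteful. For the ferromagnetic Ising–Kac baseline of [5], monotonicity reduces the area of the uncertainty region in the phase diagram from $O(\sqrt\epsilon)$ to $O(\epsilon)$ (Remark 3.1). We ask whether such an improvement is always possible.

**Main results:** It is not, and the obstruction is the presence of many macroscopically different states. Suppose that the KL ball of radius $c\epsilon N$ contains $e^{c'\epsilon N}$ measures with well separated means. Then fields of size $\epsilon$ can select among them, and they move a typical linear QoI by order $\sqrt\epsilon$ (Theorem 4.2). Such measures exist whenever the response of the baseline to a weak random field exceeds the response inside one state (Theorem 4.3). In the other direction, if the overlap of two samples has Gaussian concentration, the bound improves to $O(\epsilon\log(1/\epsilon))$ (Theorem 4.4).

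**Demonstration for spin glasses:** For the Sherrington–Kirkpatrick (SK) model, these criteria cover every point off the de Almeida–Thouless (AT) line. The exact width $U_\epsilon$ of the uncertainty interval for the staggered magnetization satisfies, in expectation and as $N\to\infty$,
$$
c\epsilon\le U_\epsilon\le C\epsilon\log(1/\epsilon)\quad\text{inside the replica symmetric region},
$$
$$
c\sqrt\epsilon\le U_\epsilon\le 2\sqrt{6\epsilon}\quad\text{beyond the AT line}.
$$
For the ordinary magnetization, a perturbation of the couplings alone creates a first-order transition with a jump of order $\sqrt\epsilon$. With an arbitrarily weak random field in the baseline, the true uncertainty region also has area of order $\sqrt\epsilon$. Finally, the exponent $1/2$ appears for the $1/r^2$ chain considered in [5], with a random-sign QoI.

**Related methods:** The UQ bounds originate in [8, 10] and were applied to Gibbs measures in [5, 13, 16]. Bounds linear in the perturbation are known under weak dependence [23] or monotonicity [14]. Theorem 4.4 assumes neither.

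Multiple valleys in the SK model were established in [6, 9]. Chen, Handschy and Lerman [7] found $e^{N/K}$ separated near-ground states, with an unspecified dependence of $K$ on the energy tolerance. The exponent $1/2$ requires a rate linear in the tolerance, as the physical picture [19] predicts, together with a way to select the states by admissible perturbations. To our knowledge, the resulting worst-case exponents are new.

Several ingredients are borrowed. Lemma 3.2 is a finite-dimensional form of the Bishop–Phelps argument that Israel [15] used to produce phase transitions. Measuring a set of gradients by its width follows Eldan [11], and recentering at the mean of a state is familiar from Subag [24]. We also use the pinning lemma [20, 22] and chaining with mutual information [2].

Section 2 fixes notation and Section 3 formulates the UQ problem. Section 4 states the general results, and Section 5 applies them to statistical mechanics. The longer proofs are in Appendices A and B.

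## 2. Preliminaries

### 2.1. Notation

Let $\Sigma_N=\{\pm1\}^N$. A **baseline** is a strictly positive probability measure $p$ on $\Sigma_N$. For a probability measure $\nu$ on $\Sigma_N$, we write $m(\nu)=E_\nu[\sigma]$ for its mean, $\mathrm{Cov}(\nu)$ for its covariance matrix and $R(\nu\|p)$ for the KL divergence. The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices. Products such as $\tau\sigma$ are coordinatewise.

The **overlap** of two configurations is $Q=\sigma\cdot\sigma'/N$. The symbol $\mathbb E_\xi$ denotes the average over a uniform $\xi\in\Sigma_N$. "With high probability" means with probability tending to one as $N\to\infty$.

### 2.2. Two inequalities

The Donsker–Varadhan inequality states that, for every function $\varphi$,
$$
E_\nu[\varphi]-R(\nu\|p)\le\log E_p[e^{\varphi}].\tag{2.1}
$$

**Sudakov minoration for random signs** (Talagrand [25]). *There is an absolute constant $c>0$ such that, if $v_1,\dots,v_n\in[-b,b]^N$ satisfy $|v_i-v_j|\ge a$ for $i\ne j$, then*
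$$
\mathbb E_\xi\max_i\ \xi\cdot v_i\ge c\min\{a\sqrt{\log n},\ a^2/b\}.\tag{2.2}
$$

## 3. Mathematical Formulation of UQ for Uncertain Weights

### 3.1. Alternative models

For $0<\epsilon\le1/2$, let $\mathcal P_\epsilon(p)$ be the set of models $\tilde p\propto\Phi p$ whose excess factor, in the terminology of [5], is given by
$$
\log\Phi(\sigma)=\sum_xu_x\sigma_x+\sum_{x<y}F_{xy}\sigma_x\sigma_y,\qquad |u_x|\le\epsilon,\quad|F_{xy}|\le\epsilon/N.\tag{3.1}
$$
We regard $F$ as a symmetric matrix with zero diagonal. Then $\sum_y|F_{xy}|\le\epsilon$, so the perturbation has size $O(\epsilon)$ in the per-node norm of [5, §6]. On the complete graph these are Type I models: only the weights change.

### 3.2. Quantities of Interest

For $\xi\in\mathbb R^N$ let $f_\xi(\sigma)=\xi\cdot\sigma/N$. The choice $\xi=\mathbf 1$ gives the magnetization $M$, and $\xi^{\rm st}_x=(-1)^x$ gives the staggered magnetization. The smallest valid uncertainty interval has width
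$$
U_\epsilon(p,\xi)=\max_{\tilde p\in\mathcal P_\epsilon(p)}E_{\tilde p}[f_\xi]-\min_{\tilde p\in\mathcal P_\epsilon(p)}E_{\tilde p}[f_\xi].
$$
A lower bound on $U_\epsilon$ thus limits every UQ method. The map $\xi\mapsto U_\epsilon(p,\xi)$ is a seminorm. If $\tau\in\Sigma_N$ and $p^\tau$ is the law of $\tau\sigma$ under $p$, we have the gauge identity
$$
U_\epsilon(p^\tau,\tau\xi)=U_\epsilon(p,\xi).\tag{3.2}
$$

### 3.3. KL divergence and UQ bounds

Since $|\log\Phi|\le3\epsilon N/2$, every alternative satisfies $R(\tilde p\|p)\le3\epsilon N$. With $\Lambda(\lambda)=N^{-1}\log E_p[e^{\lambda\xi\cdot\sigma}]$, inequality (2.1) gives the bound of [5]:
$$
U_\epsilon(p,\xi)\le\inf_{\lambda>0}\frac{\Lambda(\lambda)+\Lambda(-\lambda)+6\epsilon}{\lambda}.\tag{3.3}
$$
Jensen's inequality gives $\mathbb E_\xi\Lambda(\lambda)\le\lambda^2/2$. Hence, for every baseline,
$$
\mathbb E_\xi U_\epsilon(p,\xi)\le2\sqrt{6\epsilon}.\tag{3.4}
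$$

For phase diagrams, take $\xi=\mathbf 1$ and $p_h\propto e^{hNM}p$. The pressure is convex in $h$ with limiting slopes $\pm1$. Its second difference $\Lambda(\lambda)+\Lambda(-\lambda)$ therefore has integral $2\lambda^2$ over $h\in\mathbb R$. So the uncertainty region above an interval $I$ has area
$$
\int_IU_\epsilon(p_h,\mathbf 1)\,dh\le4\sqrt{3\epsilon|I|}.\tag{3.5}
$$

**Remark 3.1.** For a ferromagnetic Ising baseline, Holley's inequality [14] places every model in $\mathcal P_\epsilon(p_h)$ stochastically between $p_{h-2\epsilon}$ and $p_{h+2\epsilon}$. The area in (3.5) is then at most $8\epsilon$.

The next lemma goes from the KL ball back to small weights.

**Lemma 3.2.** *Let $T:\Sigma_N\to\mathbb R^N$ and let $\nu$ be a probability measure. There is $u\in[-\epsilon,\epsilon]^N$ such that $\tilde p\propto e^{u\cdot T}p$ satisfies*
$$
\epsilon\,\|E_{\tilde p}[T]-E_\nu[T]\|_1\le R(\nu\|p).
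$$

*Proof.* Let $u$ maximize the concave function $\psi(u)=u\cdot E_\nu[T]-\log E_p[e^{u\cdot T}]$ on the cube. Its gradient there is $e=E_\nu[T]-E_{\tilde p}[T]$, and optimality gives $u\cdot e=\epsilon\|e\|_1$. By concavity, $0=\psi(0)\le\psi(u)-u\cdot e$. By (2.1), $\psi(u)\le R(\nu\|p)$. ∎

## 4. Main Results

The results of this section hold at finite $N$ for an arbitrary baseline.

### 4.1. Tightness of the UQ bounds

**Definition 4.1.** An **$(\eta,\delta)$-family** of size $n$ for $p$ is a collection of probability measures $\nu_1,\dots,\nu_n$ with
$$
R(\nu_i\|p)\le\eta N,\qquad|m(\nu_i)-m(\nu_j)|\ge\delta\sqrt N\quad(i\ne j).
$$

**Theorem 4.2.** *Suppose $p$ has an $(\eta,\delta)$-family of size $n$ with $\eta\le\epsilon\delta^2/32$. Let $G$ be a set containing all but at most $\delta^2N/32$ nodes. Then*
$$
\mathbb E_\xi U_\epsilon(p,\xi\mathbf 1_G)\ge c\min\Big\{\delta\sqrt{N^{-1}\log n},\ \delta^2\Big\},
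$$
*where $c>0$ is absolute. This remains true if only alternatives with $F=0$ are allowed.*

The proof is in Appendix A.1. To match (3.4) we need $\log n$ of order $\eta N$ with $\delta$ fixed. The next theorem supplies this.

**Theorem 4.3.** *Let $t,\gamma\in(0,1]$, $r\in[0,1]$ and $tN\ge3$. Let $\mathcal S$ be a compact set of probability measures with $|m(\nu)|^2\ge rN$. Suppose that a standard Gaussian vector $g\in\mathbb R^N$ satisfies, with probability at least $1/2$,*
$$
\max_{\nu\in\mathcal S}\big\{\sqrt t\,g\cdot m(\nu)-R(\nu\|p)\big\}\ge\frac{tN}2(1-r+\gamma).\tag{4.1}
$$
*Then $\mathcal S$ contains a $(3t,\sqrt{\gamma/2})$-family for $p$ of size at least $\frac18\exp(\gamma^2tN/64)$.*

The proof is in Appendix A.2. Fluctuations around one fixed mean gain about $tN(1-r)/2$ at most from the field $\sqrt t\,g$. The surplus $\gamma$ must come from a choice among many means.

### 4.2. Improved UQ bounds

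**Theorem 4.4.** *Suppose that, for some $q\in[0,1]$ and $\lambda_0>0$,*
$$
\log E_{p\otimes p}\big[e^{\lambda_0N(Q-q)^2}\big]\le\epsilon^{4/3}N.\tag{4.2}
$$
*Then $\mathbb E_\xi U_\epsilon(p,\xi)\le C\epsilon\log(1/\epsilon)$, where $C$ depends only on $\lambda_0$.*

The proof is in Appendix A.3. The hypothesis concerns the baseline alone, although the worst alternative may depend on $\xi$.

## 5. UQ for Statistical Mechanics

### 5.1. Sherrington–Kirkpatrick model

Let $J_{xy}$ and $z_x$ be independent standard Gaussians, and let $\mathbb E$ average over them. For $\beta>0$ and $h,\kappa\ge0$, the baseline is $p_N\propto e^{H}$, where
$$
H(\sigma)=\frac{\beta}{\sqrt N}\sum_{x<y}J_{xy}\sigma_x\sigma_y+\sum_x(h+\kappa z_x)\sigma_x.
$$
This is a Boltzmann machine with Gaussian weights and biases. The classical SK model has $\kappa=0$.

For $h>0$, let $q$ be the unique solution of $q=\mathbb E\tanh^2(h+\beta\sqrt q\,Z)$, with $Z$ standard Gaussian. For $h=0$, set $q=0$. The AT line is $\alpha=1$, where
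$$
\alpha=\beta^2\,\mathbb E\,\mathrm{sech}^4(h+\beta\sqrt q\,Z).
$$
We use the following known results.

**(F1) Parisi formula** [4, 21, 26]. Add to $H$ a term $sH_\ell$, where $s\ge0$, $\ell\ge4$ is even, and $H_\ell$ is an independent centered Gaussian field with covariance $NQ^\ell$. The expected pressure converges to the minimum of the Parisi functional over probability measures on $[0,1]$. This functional is jointly continuous and has a unique minimizer $\zeta$. (The strict convexity in [4] holds at each value of the field, and so survives averaging over a Gaussian field.) Hence $\zeta$ is weakly continuous in $(\beta,h,\kappa,s)$. By [21, Theorem 1 and (1.12)]:

- for $\kappa>0$, the limiting pressure has derivative $\frac12(1-\int x\,d\zeta)$ with respect to $\kappa^2$;
- for $s>0$, the expected Gibbs average of $Q^\ell$ converges to $\int x^\ell d\zeta$.

**(F2) Replica symmetry breaking.** If $\kappa=s=0$ and $\alpha>1$, then $\zeta$ is not a point mass. This is Toninelli's theorem [27], combined at $h=0$ with $0\in\operatorname{supp}\zeta$ [3]. Lopatto [18] proved the converse for $h>0$.

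**(F3) Overlap concentration.** If $\kappa=0$ and $\alpha<1$, there is $\lambda_0>0$ with
$$
\mathbb E\log E_{p_N\otimes p_N}\big[e^{\lambda_0N(Q-q)^2}\big]=o(N).
$$
For $h>0$ this is due to Kusuoka and Nakajima [17, (3.16)]. For $h=0$, let $Z_N$ be the partition function and take $\beta^2+2\lambda_0<1$. The weighted two-replica partition function then has mean $O((\mathbb EZ_N)^2)$. The claim follows from Jensen's inequality and $\mathbb E\log Z_N=\log\mathbb EZ_N-o(N)$ [1].

For the baseline, where $s=0$, put
$$
q_+=\max\operatorname{supp}\zeta,\qquad\bar q=\int x\,d\zeta,\qquad\Delta=q_+-\bar q.
$$
Thus $\Delta>0$ exactly when replica symmetry is broken. In physical terms, $\Delta$ is the gap between the equilibrium susceptibility $1-\bar q$ and the susceptibility $1-q_+$ of a single state.

### 5.2. UQ on the two sides of the AT line

**Theorem 5.1.** *Fix $\beta>0$, $h\ge0$ and $\kappa=0$, and write $W_N=\mathbb EU_\epsilon(p_N,\xi^{\rm st})$. The following hold for all sufficiently small $\epsilon$.*

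*(a) If $\alpha>1$, then $\Delta>0$ and, for an absolute constant $c_0>0$,*
$$
c_0\Delta^2\sqrt\epsilon\le\liminf_{N\to\infty}W_N\le\limsup_{N\to\infty}W_N\le2\sqrt{6\epsilon}.
$$

*(b) If $\alpha<1$, then, for constants $c,C>0$ depending on $(\beta,h)$,*
$$
c\epsilon\le\liminf_{N\to\infty}W_N\le\limsup_{N\to\infty}W_N\le C\epsilon\log(1/\epsilon).
$$

*Both lower bounds use only alternatives with $F=0$. At $h=0$, the same statements hold for the ordinary magnetization.*

The proof is in Appendix B.2. On both sides of the line, the averaged cumulant generating function is asymptotically at most $\lambda^2/2$. A susceptibility bound alone therefore cannot justify replacing $\sqrt\epsilon$ by $o(\sqrt\epsilon)$.

### 5.3. UQ for Phase Diagrams

We now turn to the magnetization as a function of $h$, the main prediction studied in [5].

**Theorem 5.2.** *(a) Let $\beta>1$ and $\kappa=0$. There is $c>0$ such that the following holds with high probability, for each sufficiently small $\epsilon$. There is a perturbation $F$, the off-diagonal part of a matrix of rank at most two, such that $|F_{xy}|\le\epsilon/N$ and the model $\tilde p_h$ with couplings $\beta J_{xy}/\sqrt N+F_{xy}$ and uniform field $h$ satisfies*
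$$
E_{\tilde p_h}[M]=-E_{\tilde p_{-h}}[M]\ge c\sqrt\epsilon\qquad\text{for all }h\ge N^{-1/2}.
$$
*In contrast, the baseline satisfies $0\le\mathbb EE_{p_N}[M]\le h$ for all $h\ge0$.*

*(b) Let $\kappa>0$ and $\Delta(\beta,h,\kappa)>0$. There is $c>0$ such that, for all sufficiently small $\epsilon$,*
$$
\liminf_{N\to\infty}\mathbb EU_\epsilon(p_N,\mathbf 1)\ge c\sqrt\epsilon.
$$
*If $\Delta>0$ for all $h$ in a bounded interval $I$ of positive length, then, for some $c_I>0$ and all sufficiently small $\epsilon$,*
$$
\liminf_{N\to\infty}\mathbb E\int_IU_\epsilon(p_N,\mathbf 1)\,dh\ge c_I\sqrt\epsilon.
$$

The proof is in Appendix B.3.

**Remark 5.3.** The condition $\Delta>0$ is open, by continuity of $\zeta$. Part (b) therefore applies to any compact interval of fields beyond the AT line, once $\kappa>0$ is small. Hence (3.5) is optimal up to a constant.

### 5.4. A long range chain

The exponent $1/2$ is not confined to mean field models.

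**Proposition 5.4.** *Consider a translation invariant Ising chain at zero field, with couplings between $0$ and $A|x-y|^{-2}$ and spontaneous magnetization $m_*>0$. Let $p_N$ be its Gibbs measure on $\{1,\dots,N\}$ with plus boundary condition. There is $c>0$ such that, for all sufficiently small $\epsilon$,*
$$
\liminf_{N\to\infty}\mathbb E_\xi U_\epsilon(p_N,\xi)\ge c\sqrt{\epsilon/\log(1/\epsilon)}.
$$

The proof is in Appendix B.4. The hypothesis holds for the $1/r^2$ chain at low temperature [12]. By Griffiths' inequalities, it then also holds at low temperature for the long range model of [5, Appendix F].

**Conclusion and future work.** The order $\sqrt\epsilon$ of the bounds in [5] cannot be improved for general MRFs, even within Type I. For the staggered magnetization of the SK model away from the AT line, it can be improved precisely in the replica symmetric region.

We do not treat the AT line itself, or the ordinary magnetization when $h>0$ and $\kappa=0$. We do not know whether the logarithm in Theorem 5.1(b) is needed. The extremal perturbations here vary from site to site. It remains open whether the area in (3.5) can have order $\sqrt\epsilon$ when both baseline and perturbation are summable and translation invariant, as in [5, §6].

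## Appendix A. Proofs of the main results

### A.1. Proof of Theorem 4.2

Apply Lemma 3.2 to each $\nu_i$ with $T(\sigma)=\sigma$. We obtain models in $\mathcal P_\epsilon(p)$, with $F=0$, whose means $v_i$ satisfy
$$
|v_i-m(\nu_i)|^2\le2\|v_i-m(\nu_i)\|_1\le2\eta N/\epsilon\le\delta^2N/16.
$$
Thus $|v_i-v_j|^2\ge\delta^2N/4$ for $i\ne j$. The coordinates outside $G$ contribute at most $\delta^2N/8$. The vectors $v_i\mathbf 1_G$ are therefore at mutual distance at least $\delta\sqrt{N/8}$. Finally,
$$
NU_\epsilon(p,\xi\mathbf 1_G)\ge\max_i\xi\cdot(v_i\mathbf 1_G)-\xi\cdot(v_1\mathbf 1_G).
$$
The last term has mean zero, and (2.2) concludes the proof. ∎

### A.2. Proof of Theorem 4.3

By Markov's inequality, with probability at least $7/8$,
$$
\log E_p\big[e^{2\sqrt t\,g\cdot\sigma}\big]\le2tN+\log8\le3tN.\tag{A.1}
$$
Suppose (4.1) and (A.1) hold, and let $\nu$ be a maximizer in (4.1). Then $R(\nu\|p)\le\sqrt t\,g\cdot m(\nu)$, so (2.1) gives
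$$
R(\nu\|p)\le2\sqrt t\,g\cdot m(\nu)-R(\nu\|p)\le3tN.
$$
Thus $\nu$ lies in the deterministic set $\mathcal S'=\{\nu\in\mathcal S:R(\nu\|p)\le3tN\}$, which is in particular nonempty.

Fix a maximal $(3t,\sqrt{\gamma/2})$-family in $\mathcal S'$, with means $m_1,\dots,m_n$. Put $L=\log(8n)$ and
$$
Y_i=\log E_p\exp\Big(\sqrt t\,g\cdot(\sigma-m_i)-\frac t2|\sigma-m_i|^2\Big).
$$
Each $e^{Y_i}$ has mean one, and $g\cdot m_i$ is centered Gaussian with variance at most $N$. By union bounds, each of the events
$$
\max_iY_i\le L,\qquad\max_ig\cdot m_i\le\sqrt{2NL}
$$
has probability at least $7/8$. Hence some $g$ satisfies both of them, together with (4.1) and (A.1).

Let $\nu\in\mathcal S'$ be a maximizer for this $g$. By maximality of the family, $|m(\nu)-m_i|^2\le\gamma N/2$ for some $i$. Therefore
$$
E_\nu|\sigma-m_i|^2=N-|m(\nu)|^2+|m(\nu)-m_i|^2\le N(1-r+\gamma/2).
$$
Applying (2.1) to the exponent in $Y_i$ gives
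$$
\frac{tN}2(1-r+\gamma)\le\sqrt t\,g\cdot m(\nu)-R(\nu\|p)\le\sqrt{2tNL}+L+\frac{tN}2(1-r+\gamma/2).
$$
With $x=L/(tN)$, this reads $\gamma/4\le\sqrt{2x}+x$. Since $\gamma\le1$ and $\sqrt2/8+1/64<1/4$, it forces $x\ge\gamma^2/64$. ∎

### A.3. Proof of Theorem 4.4

Constants in this proof depend only on $\lambda_0$. Define
$$
\Psi(\sigma)=(N^{-1/2}\sigma,\ N^{-1}\sigma\sigma^{\mathsf T}),\qquad\text{so that}\qquad\langle\Psi(\sigma),\Psi(\sigma')\rangle=Q+Q^2.
$$
Each alternative has the form $p_\theta\propto e^{N\langle\theta,\Psi\rangle}p$, with $\theta=(N^{-1/2}u,F/2)$ and $|\theta|\le2\epsilon$. Write $d(\nu)=R(\nu\|p)/N$. For a random vector $X$, write $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$.

**Step 1: a variance inequality.** Apply (2.1) to $\nu\otimes\nu$ and use (4.2). This gives
$$
\lambda_0E_{\nu\otimes\nu}[(Q-q)^2]\le2d(\nu)+\epsilon^{4/3}.\tag{A.2}
$$
We have $|E_\nu\Psi|^2=E_{\nu\otimes\nu}[Q+Q^2]$ and $|Q+Q^2-q-q^2|\le3|Q-q|$. Hence
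$$
\big||E_\nu\Psi|^2-q-q^2\big|\le C\big(d(\nu)+\epsilon^{4/3}\big)^{1/2}.
$$
Now let $\nu$ be a random probability measure. Apply this estimate to $\nu$ and to its average. By convexity of $d$ and Jensen's inequality,
$$
\operatorname{Var}(E_\nu\Psi)\le C\big(\mathbb Ed(\nu)+\epsilon^{4/3}\big)^{1/2}.\tag{A.3}
$$

**Step 2: a priori bounds.** Let $D=|E_{p_\theta}\Psi-E_p\Psi|$. Jensen's inequality gives
$$
d(p_\theta)\le\langle\theta,E_{p_\theta}\Psi-E_p\Psi\rangle\le2\epsilon D.
$$
In (A.3), take $\nu$ equal to $p$ or $p_\theta$ with equal probabilities. Then $D^2/4\le C(\epsilon D+\epsilon^{4/3})^{1/2}$. Consequently, for every alternative,
$$
D\le C\epsilon^{1/3},\qquad d(p_\theta)\le C\epsilon^{4/3}.\tag{A.4}
$$

**Step 3: sampling from the worst model.** Let $\xi$ be uniform, and let $\theta=\theta(\xi)$ maximize $E_{p_\theta}[f_\xi]$. Set $a=E_{p_\theta}\Psi$ and $\hat\xi=(N^{-1/2}\xi,0)$. By the symmetry $\xi\mapsto-\xi$,
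$$
\mathbb E_\xi U_\epsilon(p,\xi)=2\,\mathbb E\langle\hat\xi,a\rangle.
$$
Given $\xi$, draw independent samples $\sigma^1,\sigma^2,\dots$ from $p_\theta$. Let $\mathcal F_n$ be generated by the first $n$ samples. With $\mathcal I$ denoting mutual information, put
$$
a_n=\mathbb E[a\mid\mathcal F_n],\qquad V_n=\mathbb E|a-a_n|^2,\qquad\iota_n=N^{-1}\mathcal I(\xi;\sigma^{n+1}\mid\mathcal F_n).
$$
By (A.4), $V_n\le V_0\le C\epsilon^{2/3}$.

Let $(\theta',a')$ be a conditionally independent copy of $(\theta,a)$ given $\mathcal F_n$. Convexity of the KL divergence and symmetrization give
$$
\iota_n\le\frac1N\mathbb ER(p_\theta\|p_{\theta'})=\frac12\mathbb E\langle\theta-\theta',a-a'\rangle=\mathbb E\langle\theta,a-a_n\rangle\le2\epsilon\sqrt{V_n}.\tag{A.5}
$$

**Step 4: each sample reduces $V_n$.** Assume $V_n>0$. Draw $\xi^1,\dots,\xi^k$ independently from the conditional law of $\xi$ given $\mathcal F_{n+1}$, and let $a^1,\dots,a^k$ be the corresponding values of $a$. Let $\nu$ be the conditional law of $\sigma^{n+1}$ given $\mathcal F_n$ and $\xi^1,\dots,\xi^k$.

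Conditional independence gives
$$
\mathcal I(\sigma^{n+1};\xi^1,\dots,\xi^k\mid\mathcal F_n)\le kN\iota_n.
$$
The law of $\sigma^{n+1}$ given $\mathcal F_n$ is a mixture of alternatives. The chain rule, (A.4) and (A.5) therefore yield
$$
\mathbb Ed(\nu)\le C\epsilon^{4/3}+2k\epsilon\sqrt{V_n}.\tag{A.6}
$$

Consider $S=k^{-1}\sum_j(a^j-a_n)$. Each $\xi^j$ has the same joint law with the first $n+1$ samples as $\xi$ does. Hence
$$
\mathbb E\langle S,E_\nu\Psi-a_n\rangle=\mathbb E\langle S,\Psi(\sigma^{n+1})-a_n\rangle=\mathbb E\langle a-a_n,\Psi(\sigma^{n+1})-a_n\rangle=V_n.
$$
Conditioning on $\mathcal F_{n+1}$ gives $\mathbb E|S|^2=V_n-V_{n+1}+V_{n+1}/k$. Since $a_n=\mathbb E[E_\nu\Psi\mid\mathcal F_n]$, we also have $\mathbb E|E_\nu\Psi-a_n|^2\le\operatorname{Var}(E_\nu\Psi)$. By Cauchy–Schwarz, (A.3) and (A.6),
$$
V_n^2\le C\big(V_n-V_{n+1}+V_n/k\big)\big(k\epsilon\sqrt{V_n}+\epsilon^{4/3}\big)^{1/2}.
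$$

Choose $k=\lceil K\epsilon V_n^{-3/2}\rceil$ with $K$ a large constant. Because $V_n\le C\epsilon^{2/3}$, we have $k\le2K\epsilon V_n^{-3/2}$ and $\epsilon^{4/3}\le C\epsilon^2/V_n$. For a constant $C_1$ independent of $K$, it follows that
$$
\frac{V_n^{5/2}}{C_1\sqrt K\,\epsilon}\le V_n-V_{n+1}+\frac{V_n^{5/2}}{K\epsilon}.
$$
Taking $K\ge4C_1^2$ gives $V_n-V_{n+1}\ge cV_n^{5/2}/\epsilon$. By convexity of $x^{-3/2}$, this implies $V_{n+1}^{-3/2}-V_n^{-3/2}\ge c/\epsilon$. Therefore
$$
V_n\le C\big(\epsilon/(n+1)\big)^{2/3}\qquad(n\ge0).\tag{A.7}
$$
The bound also holds trivially when $V_n=0$.

**Step 5: chaining.** The coordinates of $\xi$ are independent. Superadditivity of mutual information and Pinsker's inequality, followed by (A.5) and (A.7), give
$$
\mathbb E\big|\mathbb E[\hat\xi\mid\mathcal F_n]\big|^2\le\frac2N\mathcal I(\xi;\sigma^1,\dots,\sigma^n)=2\sum_{j<n}\iota_j\le C\epsilon^{4/3}n^{2/3}.
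$$
Let $n_i=2^i-1$. The increment $a_{n_{i+1}}-a_{n_i}$ is $\mathcal F_{n_{i+1}}$-measurable and has mean square at most $V_{n_i}$. Thus
$$
\mathbb E\langle\hat\xi,a_{n_{i+1}}-a_{n_i}\rangle\le\big(C\epsilon^{4/3}n_{i+1}^{2/3}V_{n_i}\big)^{1/2}\le C\epsilon.
$$
For $i_*=\lceil2\log_2(1/\epsilon)\rceil$, (A.7) gives
$$
\mathbb E\langle\hat\xi,a-a_{n_{i_*}}\rangle\le\sqrt{V_{n_{i_*}}}\le C\epsilon.
$$
Finally, $\mathbb E\langle\hat\xi,a_0\rangle=0$. Summing yields $\mathbb E\langle\hat\xi,a\rangle\le C(i_*+1)\epsilon$. ∎

## Appendix B. Analysis of the statistical mechanics models

### B.1. States of the SK model

Assume $\Delta>0$. Put $r=q_+-\Delta/4>0$, $\delta=\sqrt\Delta/2$ and
$$
\mathcal S_\rho=\{\nu:\ |m(\nu)|^2\ge rN,\ |\mathrm{Cov}(\nu)|\le\rho N\}.
$$
This set is compact and contains all point masses.

**Lemma B.1.** *There is $t_0>0$ such that, for each $0<t\le t_0$ and $\rho>0$, with high probability $\mathcal S_\rho$ contains a $(3t,\delta)$-family for $p_N$ of size at least $\exp(\Delta^2tN/300)$.*

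*Proof.* We verify (4.1) with $\gamma=\Delta/2$.

**Large overlaps occur.** Let $r'=q_+-\Delta/8$, and choose an even $\ell\ge4$ with $\int x^\ell d\zeta>(r')^\ell$. With $g$ and $H_\ell$ independent of each other and of $p_N$, define
$$
\pi\propto\exp\big(\sqrt t\,g\cdot\sigma+t^2H_\ell(\sigma)\big)\,p_N.
$$
This is the model in (F1) with $s=t^2$ and with $\kappa^2$ replaced by $\kappa^2+t$. For small $t$, continuity of the Parisi measure gives $\lim_N\mathbb EE_{\pi\otimes\pi}[Q^\ell]>(r')^\ell$. Hence there is $b>0$ such that, for large $N$, with probability at least $b$,
$$
\pi\otimes\pi(|Q|>r')\ge b.\tag{B.1}
$$
Since $\mathcal S_\rho$ increases with $\rho$, we may assume that $\rho\le1$ and $4\rho+3\rho/(r'-r)^2<b$.

**Pinning produces a state.** Condition $\pi$ on the spins in some set of nodes. Let $\pi_i$ be the conditional laws, $w_i$ their weights, $m_i$ their means and $C_i$ their covariances.

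Revealing one more spin $\sigma_y$ lowers $\sum_iw_i\operatorname{tr}C_i$ by at least $\sum_iw_i\sum_x(C_i)_{xy}^2$. For the best $y$, this is at least $N^{-1}\sum_iw_i|C_i|^2$. The averaged trace lies in $[0,N]$. So, with $k=\lceil\rho^{-3}\rceil$, some set of at most $k$ nodes satisfies
$$
\sum_iw_i|C_i|^2\le N^2/k.
$$

Call $i$ good if $|C_i|\le\rho N$ and $w_i\ge\rho2^{-k}$. The other indices have total weight at most $2\rho$. For good $i$ and $j$, the overlap under $\pi_i\otimes\pi_j$ has mean $m_i\cdot m_j/N$ and variance
$$
N^{-2}\big(\operatorname{tr}(C_iC_j)+m_i\cdot C_jm_i+m_j\cdot C_im_j\big)\le3\rho.
$$
If every good $i$ had $|m_i|^2<rN$, Chebyshev's inequality would give
$$
\pi\otimes\pi(|Q|>r')\le4\rho+3\rho/(r'-r)^2<b.
$$
Thus, on the event (B.1), some good $\pi_i$ lies in $\mathcal S_\rho$. On that event,
$$
X:=\min_{\nu\in\mathcal S_\rho}R(\nu\|\pi)\le\log(2^k/\rho).
$$

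As a function of all the Gaussian variables, $R(\nu\|\pi)$ is $C\sqrt N$-Lipschitz, uniformly in $\nu$. The same is therefore true of $X$. Since $X$ is bounded by a constant with probability at least $b$, Gaussian concentration shows that $X/N\to0$ in probability.

**The state gains enough from the field.** A union bound gives $\max_\sigma|H_\ell(\sigma)|\le2N$ with high probability. The measure $\nu$ attaining $X$ then satisfies
$$
\begin{aligned}
\sqrt t\,g\cdot m(\nu)-R(\nu\|p_N)&=\log E_{p_N}\big[e^{\sqrt t\,g\cdot\sigma+t^2H_\ell}\big]-t^2E_\nu[H_\ell]-X\\
&\ge\log E_{p_N}\big[e^{\sqrt t\,g\cdot\sigma}\big]-4t^2N-X.
\end{aligned}
$$
By (F1) and Gaussian concentration, the last logarithm divided by $N$ converges in probability. Its limit is $\frac t2(1-\bar q)+o(t)$ as $t\to0$.

Now $1-\bar q=1-r+3\Delta/4$. So, for $t$ below a threshold independent of $\rho$, (4.1) holds with high probability with $\gamma=\Delta/2$. By Fubini's theorem, its conditional probability given $p_N$ is at least $1/2$ with high probability. Theorem 4.3 then gives a family of size at least $\frac18e^{\Delta^2tN/256}$, which suffices for large $N$. ∎

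### B.2. Proof of Theorem 5.1

For fixed $\xi\in\Sigma_N$, permutation invariance shows that $\mathbb EU_\epsilon(p_N,\xi)$ depends only on the number of positive entries of $\xi$. Changing one entry changes $U_\epsilon$ by at most $4/N$. Hence
$$
W_N=\mathbb E\,\mathbb E_\xi U_\epsilon(p_N,\xi)+O(N^{-1/2}).
$$
At $h=0$, the measures $p_N^\tau$ and $p_N$ have the same law. By (3.2), $\xi^{\rm st}$ may then be replaced by $\mathbf 1$.

*(a)* The upper bound is (3.4), and $\Delta>0$ by (F2). Apply Lemma B.1 with $t=\epsilon\Delta/384$, so that $3t=\epsilon\delta^2/32$. Theorem 4.2 gives, with high probability,
$$
\mathbb E_\xi U_\epsilon(p_N,\xi)\ge c\min\big\{\delta\Delta\sqrt{t/300},\ \delta^2\big\}\ge c_0\Delta^2\sqrt\epsilon.
$$

*(b)* By (F3) and Markov's inequality, (4.2) holds with high probability. Since $U_\epsilon\le2$, Theorem 4.4 gives the upper bound.

For the lower bound, compare $p_N$ with the alternative $u=\epsilon\xi$, $F=0$, and call the mean of this alternative $m$. For each node $x$ we can write $m_x=\tanh(y_x+\epsilon\xi_x)$, where $y_x$ does not depend on $\xi_x$. Since $\log\mathrm{sech}^2$ is $2$-Lipschitz,
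$$
\mathbb E_\xi[\xi_xm_x]=\tfrac12\mathbb E_\xi\big[\tanh(y_x+\epsilon)-\tanh(y_x-\epsilon)\big]\ge\epsilon e^{-4\epsilon}\,\mathbb E_\xi[1-m_x^2].\tag{B.2}
$$
When (4.2) holds, (A.2) and (A.4) give $|m|^2/N\le q+C\epsilon^{2/3}$. As $q<1$, averaging (B.2) over $x$ proves the claim. ∎

### B.3. Proof of Theorem 5.2

*(a)* We first work at $h=0$, where $\Delta>0$ by (F2). With $r$ and $\delta$ as in B.1, set
$$
b=r^{-1/2},\qquad\epsilon'=r\epsilon/2,\qquad\rho=\frac{\delta}{8b},\qquad t=\frac{\epsilon'\delta^2}{384\,b}.
$$
Let $\nu_i$ be the family from Lemma B.1, with means $m_i$. Define
$$
w_i=m_i/|m_i|^2,\qquad T_i(\sigma)=(w_i\cdot\sigma)\,\sigma.
$$
Then $|w_i\cdot\sigma|\le b$ and $\|w_i\|_\infty\le1/(rN)$. Moreover,
$$
|E_{\nu_i}[T_i]-m_i|=|\mathrm{Cov}(\nu_i)w_i|\le\rho b\sqrt N=\delta\sqrt N/8.
$$

Apply Lemma 3.2 to $\nu_i$ and $T_i$, with $\epsilon'$ in place of $\epsilon$. It gives a model
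$$
\tilde p_i\propto\exp\big((u_i\cdot\sigma)(w_i\cdot\sigma)\big)\,p_N.
$$
This model has no added field. Its matrix $F$ is the off-diagonal part of $u_iw_i^{\mathsf T}+w_iu_i^{\mathsf T}$, whose entries are at most $2\epsilon'/(rN)=\epsilon/N$ in absolute value.

The vectors $v_i=E_{\tilde p_i}[T_i]$ lie in $[-b,b]^N$ and satisfy
$$
|v_i-E_{\nu_i}[T_i]|^2\le2b\cdot3tN/\epsilon'=\delta^2N/64.
$$
They are therefore at mutual distance at least $\delta\sqrt N/2$. By (2.2) and the bounded differences inequality, there is $c>0$ such that, with $a=c\sqrt\epsilon$,
$$
\max_i\xi\cdot v_i\ge4abN
$$
with high probability over a uniform $\xi$. Since $\xi\cdot v_i\le bN\,E_{\tilde p_i}|f_\xi|$, some $i$ has $E_{\tilde p_i}|f_\xi|\ge4a$.

The change of variables $\sigma\mapsto\xi\sigma$ preserves the law of the baseline, the rank condition and the bound on $F$. It turns $f_\xi$ into $M$. So, with high probability, some admissible $F$ gives $E_{\tilde p_0}|M|\ge4a$.

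As $|M|\le1$ and $\tilde p_0$ is invariant under a global spin flip, $\tilde p_0(M\ge2a)\ge a$. Convexity of the pressure now gives, for $h\ge N^{-1/2}$ and large $N$,
$$
E_{\tilde p_h}[M]\ge\frac1{Nh}\log E_{\tilde p_0}\big[e^{NhM}\big]\ge2a+\frac{\log a}{Nh}\ge a.
$$

For the baseline, the same change of variables turns the field $h\mathbf 1$ into $h\xi$. The identity in (B.2), with $h$ in place of $\epsilon$, then places the expected magnetization in $[0,h]$.

*(b)* Let $h_x=h+\kappa z_x$, $\tau_x=\operatorname{sign}h_x$ and $p'=p_N^\tau$. By (3.2),
$$
U_\epsilon(p_N,\mathbf 1)=U_\epsilon(p',\tau).
$$
The model $p'$ has fields $|h_x|$ and disorder $\tau_x\tau_yJ_{xy}$, and this disorder is independent of $(h_x)_x$. Given $p'$, the signs $\tau_x$ are therefore independent, with means $\tanh(h|h_x|/\kappa^2)$.

Choose $K$ so that $G=\{x:|h_x|\le K\}$ omits at most $\delta^2N/32$ nodes with high probability. Condition on $p'$. Let $\tau'$ be an independent copy of $\tau$, and put $D_x=|\tau_x-\tau'_x|$. For $x\in G$,
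$$
\mathbb ED_x=\mathrm{sech}^2(h|h_x|/\kappa^2)\ge s_0:=\mathrm{sech}^2(hK/\kappa^2).
$$
The vector $\tau-\tau'$ has the same law as $\xi D$, where $\xi$ is uniform and independent of $D$. We apply the triangle inequality, Jensen's inequality and the contraction principle for random signs to the seminorm $U_\epsilon(p',\cdot)$:
$$
2\,\mathbb EU_\epsilon(p',\tau)\ge\mathbb EU_\epsilon(p',\xi D)\ge\mathbb E_\xi U_\epsilon(p',\xi\,\mathbb ED)\ge s_0\,\mathbb E_\xi U_\epsilon(p',\xi\mathbf 1_G).
$$

A gauge transformation maps $(\eta,\delta)$-families to $(\eta,\delta)$-families. Hence, with high probability, $p'$ has a family as in Lemma B.1 with $t=\epsilon\Delta/384$. By Theorem 4.2, the right side is then at least $s_0c_0\Delta^2\sqrt\epsilon$. This proves the first claim.

The area bound follows from Fatou's lemma, applied first as $N\to\infty$ and then as $\epsilon\to0$. ∎

### B.4. Proof of Proposition 5.4

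Take $B=\lfloor N/L\rfloor$ consecutive blocks of length $L\ge2$. Let $\tau$ be a sign vector that is constant on each block and equals $1$ elsewhere on $\mathbb Z$. Then
$$
R(p_N^\tau\|p_N)=E_{p_N}\Big[\log\frac{p_N(\sigma)}{p_N(\tau\sigma)}\Big]\le C\sum_{\tau_x\ne\tau_y}|x-y|^{-2}\le C'N\,\frac{\log L}L.
$$

By Hoeffding's inequality and greedy selection, there are at least $e^{B/8}$ such vectors that differ pairwise on at least $B/4$ blocks. Griffiths' inequalities give $E_{p_N}[\sigma_x]\ge m_*$ for every $x$. The corresponding means therefore have squared distance at least $m_*^2LB\ge m_*^2N/2$ for large $N$.

Choose $L=\lceil K\epsilon^{-1}\log(1/\epsilon)\rceil$ with $K$ a large constant. Theorem 4.2 then applies with $\delta=m_*/\sqrt2$ and gives the lower bound $c/\sqrt L$. ∎
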